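# Multiproduct Pricing under the Pure Characteristics Demand Model: A Factor-Two Method for Log-Concave Tastes and Inapproximability for a Lognormal Price Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract** Under the pure characteristics demand model, the profit of a multiproduct firm is a nonconcave function of its prices. We ask when a fixed fraction of the globally optimal profit can nevertheless be secured. Suppose that utility is linear in tastes and in price, that ties have probability zero, and that the tastes and the price coefficient have a joint log-concave density. We prove that the firm earns at least half of its optimal profit by halving, as far as its price ceilings allow, each market share it would have at marginal cost. With log-concave tastes and a common price coefficient, scaling the shares by $e^{-1/e}\approx0.692$ earns that fraction of the optimum. Both constants are sharp for this method and do not depend on the costs, the rivals, or the numbers of products and characteristics. The prices solve a convex program, and its sample average approximation (SAA) is a linear program with an explicit additive error bound. In contrast, for Gaussian tastes of unrestricted dimension and an independent lognormal price coefficient, pricing $K$ products against given rivals is NP-hard to approximate within a factor $K^{1-\varepsilon}$.

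**Keywords** Pure characteristics demand · multiproduct pricing · log-concavity · sample average approximation · hardness of approximation

**Mathematics Subject Classification** 90C15 · 90C26 · 91B24 · 68Q17

## 1 Introduction

A choice model turns a distribution of consumer tastes into market shares, and a firm that has estimated one will want to use it to set prices. For multinomial and nested logit demand, explicit share formulas make this possible under suitable conditions [16]. Taste heterogeneity makes the problem harder. For finite mixtures of logits, the approximation scheme of van de Geer and den Boer [21] is exponential in the number of segments and requires price sensitivities that are common to all segments. Zhu, He and Tawarmalani [22] remove the latter restriction on a price grid, using integer programming.

The pure characteristics model of Berry and Pakes [6] has heterogeneous tastes and no logit term. Pang, Su and Lee [18] wrote its pricing problem with complementarity constraints. Sun, Su and Chen [20] proved that global solutions of a regularized SAA converge to global solutions of the pricing problem. Their approximating problems remain nonconvex and nonsmooth, so this convergence gives no guarantee for the prices that a local solver returns.

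Such a guarantee needs an assumption on the tastes. For arbitrary correlated valuations, pricing is inapproximable [10, 13], and posted prices may earn an arbitrarily small fraction of what lotteries earn [9]. For independent valuations there is an approximation scheme [8], and Jin and Lu [17] obtain one third of the lottery optimum. Cai and Oikonomou [11] allow dependence, with a ratio that deteriorates exponentially in its strength. In a characteristics model, however, many valuations may be functions of a few tastes. The natural hypothesis is then a concavity condition on the taste density, as used by Caplin and Nalebuff [12] for single-product firms. With two products, log-concavity no longer makes profit quasiconcave (Example 2).

In this paper we show that log-concavity still gives a global guarantee, and that a standard departure from it destroys approximability. Utility is linear in tastes and price throughout, and ties have probability zero. The results are as follows.

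- **Log-concave tastes.** If the tastes and the price coefficient are jointly log-concave, one convex program gives prices that earn at least $1/2$ of the optimal profit. The fraction is $e^{-1/e}$ if the price coefficient is constant. The comparison holds even against a firm that may also sell lotteries (Theorem 1). The SAA is a linear program and achieves the same guarantee up to an additive error (Theorem 2). Competing multiproduct firms have an approximate pure equilibrium with the same constants (Corollary 1).
- **A lognormal price coefficient.** Suppose the tastes are Gaussian and the price coefficient is independent and lognormal, with any fixed rational shape parameter. This is the family used in [6] and in Example 4 of [20]. If the numbers of characteristics and rivals may grow, it is NP-hard to earn a fraction $K^{-1+\varepsilon}$ of the optimal profit (Theorem 3).

Armstrong and Vickers [3] identify a class of demand systems in which optimal quantities are exactly proportional to efficient ones. Theorem 1 shows that proportional quantities are approximately optimal for every log-concave taste distribution. For one product the theorem reduces to pricing at a quantile of a regular or monotone hazard rate distribution (see [1, 4]), and we claim no novelty there. What is new is that additional products, costs, rivals and lotteries do not worsen the constants.

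Section 2 states the pricing problem. Section 3 presents the method and its analysis. Section 4 proves the hardness result. Section 5 gives examples, including one that shows sharpness, and Section 6 concludes.

## 2 The Multiproduct Pricing Problem

Firm F sells products $1,\dots,K$ at marginal costs $c_j$. Rivals sell products $K+1,\dots,K+J$ at fixed prices. A consumer of type $\xi=(\eta,\alpha)\in\mathbb R^\ell\times(0,\infty)$ obtains the utility

$$u_j=\delta_j+x_j^T\eta-\alpha p_j \tag{1}$$

from product $j$, where $\delta_j$ and the characteristics $x_j$ are data. Buying nothing gives utility 0. She therefore maximizes $v_j-p_j$, where

$$v_j=(\delta_j+x_j^T\eta)/\alpha,\qquad v_0=p_0=0.$$

The firm chooses margins $m_j=p_j-c_j$ in a box $\mathcal M=\{m\in\mathbb R^K:0\le m\le\bar m\}$. Put $B=\max_j\bar m_j$ and

$$o=\max\{0,\max_{k>K}(v_k-p_k)\},\qquad w_j=v_j-c_j-o,\qquad U(m)=\max\{0,\max_{j\le K}(w_j-m_j)\}.$$

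**Assumption 1** *For $1\le j\le K$ and $k\in\{0,\dots,K+J\}\setminus\{j\}$, the law of $v_j-v_k$ has no atom.*

Under this assumption the market share

$$s_j(m)=\mathbb P\{v_j-p_j\ge v_k-p_k\ \text{ for } k=0,\dots,K+J\} \tag{2}$$

is continuous in $m$ and nondecreasing in $m_k$ for $k\ne j$. The pricing problem of [20] becomes

$$\nu^*=\max_{m\in\mathcal M} f(m),\qquad f(m):=s(m)\cdot m. \tag{3}$$

**Assumption 2** *One of the following holds.*

*(a) The vector $(\eta,\alpha)$ has a log-concave density.*

*(b) The coefficient $\alpha$ is constant and $\eta$ has a log-concave density.*

In either case Assumption 1 holds whenever the $x_j$ are distinct and nonzero. Case (a) includes uniform distributions on convex bodies, as in Example 3 of [20]. It also includes Gaussian tastes with an independent uniform, exponential or truncated normal price coefficient. Gumbel or Gaussian product shocks can be treated as extra coordinates of $\eta$. Multinomial probit, and mixed logit with log-concave coefficients, are therefore covered too.

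We compare with a benchmark that is at least $\nu^*$. A *lottery* is a pair $(q,r)$ with $q\in\mathbb R^K_+$ and $\sum_jq_j\le1$. It delivers product $j$ with probability $q_j$ at the price $q\cdot c+r$, so $r$ is its margin. The consumer's surplus from it, relative to her outside options, is $w_q-r$, where

$$w_q:=\sum_{j\le K}q_j(v_j-c_j)-o\le q\cdot w\le U(0). \tag{4}$$

Let $\bar\nu$ be the supremum of the profit from offering margins $m\in\mathcal M$ together with any finite list of lotteries, under any tie-breaking rule. Then $\bar\nu\ge\nu^*$.

## 3 A Share-Scaling Method for the Pricing Problem

Assumptions 1 and 2 hold throughout this section.

### 3.1 The share-scaling method

Let $s^0=s(0)$ be the shares at marginal cost, and let $G(m)=\mathbb E[U(m)-U(0)]$. The integrand is bounded, so $G$ is finite and convex, and $\nabla G=-s$ by Assumption 1. For $\theta\in(0,1]$ consider the convex program

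$$\min_{m\in\mathcal M}\ V_\theta(m):=G(m)+\theta\,s^0\cdot m. \tag{5}$$

At a solution, $s_j(m)=\theta s_j^0$ whenever $0<m_j<\bar m_j$. Thus (5) scales the marginal-cost shares by a common factor. Inverting market shares by convex duality is a known device in demand estimation [7, 15].

Given i.i.d. samples $\xi^1,\dots,\xi^N$, let $\hat s^0$ be the empirical shares at marginal cost. Up to a constant, the SAA of (5) is the linear program

$$\min_{m\in\mathcal M,\ \zeta\ge0}\ \frac1N\sum_{i=1}^N\zeta_i+\theta\,\hat s^0\cdot m\qquad\text{s.t.}\quad \zeta_i\ge w_j(\xi^i)-m_j\quad\text{for all } i,j. \tag{6}$$

The following notation treats the two cases together. The method uses $\theta=\theta_*$.

| Case | $\vartheta(\tau)$ | $\psi(\tau)=\big((\tau\vartheta(\tau))'\big)_+$ | $\tau_*=\int_0^\infty\psi$ | $\theta_*=\vartheta(\tau_*)$ |
|---|---|---|---|---|
| (a) | $(1+\tau)^{-1}$ | $(1+\tau)^{-2}$ | $1$ | $1/2$ |
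| (b) | $e^{-\tau}$ | $(1-\tau)_+e^{-\tau}$ | $1/e$ | $e^{-1/e}$ |

In both cases $\psi$ is nonincreasing on $[0,\infty)$, equals 1 at 0, and tends to 0.

### 3.2 Analysis of the method: preliminaries

We use two facts from [19]. Marginals of log-concave functions are log-concave. Also, if nonnegative measurable functions satisfy $\phi((1-\omega)x+\omega y)\ge\phi_0(x)^{1-\omega}\phi_1(y)^\omega$ for a fixed $\omega\in(0,1)$ and all $x,y$, then $\int\phi\ge(\int\phi_0)^{1-\omega}(\int\phi_1)^\omega$. This is the Prékopa–Leindler inequality.

The first lemma is classical in substance. Case (a) follows the argument of Busemann and Ball [5].

**Lemma 1** *Fix a matrix $A$ and put $\mu(b)=\mathbb P\{Av\ge b\}$. Let $s,\tau_0,\tau_1\ge0$ and $\lambda\in[0,1]$. If $\mu(b_i)\ge s\,\vartheta(\tau_i)$ for $i=0,1$, then*

$$\mu\big((1-\lambda)b_0+\lambda b_1\big)\ge s\,\vartheta\big((1-\lambda)\tau_0+\lambda\tau_1\big).$$

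*Proof* Assume $s>0$ and $0<\lambda<1$. In case (b), $\mu$ is a marginal of a log-concave function of $(b,\eta)$, and the claim follows.

In case (a), write $b_\lambda=(1-\lambda)b_0+\lambda b_1$ and $\mu_i=\mu(b_i)$. For $i\in\{0,1,\lambda\}$ and $a>0$, let $F_i(a)$ be the integral over $\eta$ of the density of $\xi$ on the slice $\{\alpha=a,\ A(\alpha v)\ge ab_i\}$. The vector $\alpha v$ is affine in $\eta$, so $F_i$ is log-concave. Moreover $\int F_i=\mu_i$.

For $a_0,a_1>0$ define $h$ and $\omega$ by

$$\frac1h=\frac{1-\lambda}{a_0}+\frac\lambda{a_1},\qquad \omega=\frac{\lambda h}{a_1}.$$

Then $(1-\omega)a_0+\omega a_1=h$ and $(1-\omega)a_0b_0+\omega a_1b_1=hb_\lambda$. The Prékopa–Leindler inequality gives $F_\lambda(h)\ge F_0(a_0)^{1-\omega}F_1(a_1)^\omega$.

Now let $a_i=a_i(r)$, $0<r<1$, be the quantile function of the density $F_i/\mu_i$. It is continuously differentiable, with $a_i'=\mu_i/F_i(a_i)$. Also

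$$h'=(1-\omega)\frac{ha_0'}{a_0}+\omega\frac{ha_1'}{a_1}>0.$$

The inequalities between the arithmetic, geometric and harmonic means give

$$F_\lambda(h)h'\ge\Big(\frac{h\mu_0}{a_0}\Big)^{1-\omega}\Big(\frac{h\mu_1}{a_1}\Big)^{\omega}\ge\Big(\frac{1-\lambda}{\mu_0}+\frac\lambda{\mu_1}\Big)^{-1}.$$

Integrating over $r$ yields $1/\mu_\lambda\le(1-\lambda)/\mu_0+\lambda/\mu_1$, which implies the claim. □

For $\tau\ge0$ define

$$\mathcal F(\tau)=\{m\in\mathcal M: s(m)\ge\vartheta(\tau)s^0\}.$$

**Lemma 2** *The set $\mathcal F(\tau)$ has a greatest element $m(\tau)$, and this element solves (5) for $\theta=\vartheta(\tau)$. Each coordinate of $m(\tau)$ is nondecreasing and concave in $\tau$. The same is therefore true of $g(\tau):=s^0\cdot m(\tau)$.*

*Proof* The set is compact and contains 0. Let $m\vee m'$ denote the coordinatewise maximum. If $m_j\ge m'_j$, then $s_j(m\vee m')\ge s_j(m)$. Hence $\mathcal F(\tau)$ is closed under $\vee$, and a point with the largest coordinate sum is its greatest element.

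If $m_j(\tau)<\bar m_j$, then $s_j(m(\tau))=\vartheta(\tau)s^0_j$, since otherwise we could raise $m_j$ slightly within $\mathcal F(\tau)$. So the gradient $\vartheta(\tau)s^0-s(m(\tau))$ is nonpositive, and it vanishes in every coordinate below its ceiling. This proves optimality in (5).

The sets $\mathcal F(\tau)$ increase with $\tau$, which gives monotonicity. By (2) and Lemma 1,

$$(1-\lambda)m(\tau_0)+\lambda m(\tau_1)\in\mathcal F((1-\lambda)\tau_0+\lambda\tau_1),$$

which gives concavity. □

### 3.3 Analysis of the method: a bound on the optimal profit

We now prove $\bar\nu\le g(\tau_*)$. The idea is to take an arbitrary offer and add a second copy of each product, with margins $y$. At $y=\bar m$ the copies change nothing, while at $y=0$ they remove all profit. We bound the growth of profit as $y$ moves between these points along the curve $m(\tau)$.

Fix an offer allowed in the definition of $\bar\nu$, and regard its products as degenerate lotteries. Deleting lotteries with negative margins does not reduce its profit. We may thus take it to be a finite list $\mathcal L$ of pairs $(q,r)$ with $r\ge0$. For $y\in\mathcal M$ and $t\in[0,1]$ put

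$$U_t(y)=\max\Big\{0,\ \max_{j\le K}(w_j-ty_j),\ \max_{(q,r)\in\mathcal L}(w_q-tr)\Big\}.$$

Fix $t\in(0,1)$ and define the continuous function

$$D(y)=\frac{\mathbb E[U_t(y)-U_1(y)]}{1-t}.$$

The integrand is bounded. This difference quotient stands in for profit and is unaffected by ties.

**Lemma 3** *The profit of $\mathcal L$ is at most $D(\bar m)$. Moreover, $D(y)\le s^0\cdot y$ for all $y\in\mathcal M$.*

*Proof* The list already contains each product $j$ at a margin of at most $\bar m_j$. Hence a consumer's choice under $\mathcal L$ attains $U_1(\bar m)$. If that choice has margin $r$, with $r=0$ for an outside option, then $U_t(\bar m)\ge U_1(\bar m)+(1-t)r$. Taking expectations proves the first claim.

The function $U_t(y)$ is convex in $t$, and $U_0(y)=U(0)$ by (4). Therefore

$$D(y)\le\mathbb E[U(0)-U_1(y)]\le\mathbb E[U(0)-U(y)]=-G(y)\le s^0\cdot y,$$

where the last step uses the convexity of $G$. □

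**Lemma 4** *For all $\tau\ge0$ and all $y$ with $m(\tau)\le y\le\bar m$,*

$$D(y)-D(m(\tau))\le\psi(t\tau)\,s^0\cdot(y-m(\tau)). \tag{7}$$

*Proof* For $\lambda\in[0,1]$ let $S_j(y,\lambda)=\mathbb P\{w_j-\lambda y_j=U_\lambda(y)\}$. For a fixed consumer, the derivative of $U_\lambda$ in $y_j$ is $-\lambda$ where the copy of $j$ attains the maximum and 0 elsewhere, except at one point. By Fubini's theorem, for $0<h\le y_j$,

$$D(y)-D(y-he_j)=\int_0^h\frac{S_j(y-ae_j,1)-tS_j(y-ae_j,t)}{1-t}\,da, \tag{8}$$

where $e_j$ is the $j$th unit vector.

We claim that

$$s_j(y)<\vartheta(\tau)s^0_j\quad\Longrightarrow\quad\frac{S_j(y,1)-tS_j(y,t)}{1-t}\le\psi(t\tau)s_j^0. \tag{9}$$

The event defining $S_j(y,\lambda)$ says that $v_j-c_j-\lambda y_j$ is at least each of

$$0,\qquad v_k-p_k\ \ (k>K),\qquad v_k-c_k-\lambda y_k\ \ (k\le K),\qquad \sum_kq_k(v_k-c_k)-\lambda r\ \ ((q,r)\in\mathcal L).$$

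This is a system $Av\ge b$ with $A$ fixed and $b$ affine in $\lambda$. At $\lambda=0$ the lottery constraints are redundant by (4), so $S_j(y,0)=s_j^0$. At $\lambda=1$ we have $S_j(y,1)\le s_j(y)$.

The claim is trivial if $S_j(y,1)=0$. Otherwise $S_j(y,1)=\vartheta(\tau')s_j^0$ for some $\tau'>\tau$, and Lemma 1 gives $S_j(y,t)\ge\vartheta(t\tau')s_j^0$. The quotient in (9) is then at most

$$s_j^0\,\frac{\tau'\vartheta(\tau')-t\tau'\vartheta(t\tau')}{\tau'-t\tau'}\le s_j^0\,\psi(t\tau')\le s_j^0\,\psi(t\tau).$$

This proves (9).

Now maximize $\Phi(y)=D(y)-\psi(t\tau)s^0\cdot y$ over the box $[m(\tau),\bar m]$, and choose a maximizer $y$ with the smallest coordinate sum. Suppose that $y\ne m(\tau)$. Then $y\notin\mathcal F(\tau)$, so $s_j(y)<\vartheta(\tau)s_j^0$ for some $j$. For this $j$ we have $y_j>m_j(\tau)$, because equality would give $s_j(y)\ge s_j(m(\tau))\ge\vartheta(\tau)s^0_j$.

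By continuity, the hypothesis of (9) holds at $y-ae_j$ for all small $a\ge0$. Then (8) and (9) give $\Phi(y-he_j)\ge\Phi(y)$ for small $h>0$, contrary to the choice of $y$. Hence $m(\tau)$ maximizes $\Phi$, which is (7). □

**Lemma 5** $\bar\nu\le g(\tau_*)$.

*Proof* Fix $h>0$. Apply Lemma 3 at $m(0)$, and apply Lemma 4 along the chain $m(0)\le m(h)\le\dots\le m(nh)\le\bar m$. This gives

$$D(\bar m)\le g(0)+\sum_{i=0}^{n-1}\psi(tih)\big[g((i+1)h)-g(ih)\big]+\psi(tnh)B.$$

Let $Z$ be a positive integer random variable with $\mathbb P\{Z>i\}=\psi(tih)$. As $n\to\infty$, the right side tends to $\mathbb E[g(hZ)]$. Since $\psi$ is nonincreasing,

$$\mathbb E[hZ]=h\sum_{i\ge0}\psi(tih)\le h+\tau_*/t.$$

By Lemmas 2 and 3 and Jensen's inequality, the profit of $\mathcal L$ is at most $g(h+\tau_*/t)$. The concave function $g$ is continuous at $\tau_*>0$. Let $h\downarrow0$ and $t\uparrow1$, and take the supremum over $\mathcal L$. □

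### 3.4 Analysis of the method: exact and SAA solutions

The next lemma allows inexact solutions of (5). It uses a small proportional discount to make profit stable, a familiar idea in algorithmic pricing (see [14]).

**Lemma 6** *Let $\hat m\in\mathcal M$ satisfy $V_{\theta_*}(\hat m)\le\min_{\mathcal M}V_{\theta_*}+\varepsilon$. Then for every $\gamma\in(0,1)$,*

$$f((1-\gamma)\hat m)\ge(1-2\gamma)\theta_*g(\tau_*)-4\varepsilon/\gamma.$$

*Proof* Put $\tau=(1-\gamma)\tau_*$ and $\theta=\vartheta(\tau)$. By convexity of $\vartheta$, we have $\theta-\theta_*\ge\gamma\tau_*|\vartheta'(\tau_*)|\ge\gamma/4$ in both cases. Adding the inequalities

$$V_{\theta_*}(\hat m)\le V_{\theta_*}(m(\tau))+\varepsilon,\qquad V_\theta(m(\tau))\le V_\theta(\hat m)$$

gives $(\theta-\theta_*)(g(\tau)-s^0\cdot\hat m)\le\varepsilon$. Since $g$ is concave and nonnegative,

$$s^0\cdot\hat m\ge(1-\gamma)g(\tau_*)-4\varepsilon/\gamma.$$

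Let $\tilde m=(1-\gamma)\hat m$. The convexity of $G$ and the near-optimality of $\hat m$ give

$$\gamma\,s(\tilde m)\cdot\hat m\ge G(\tilde m)-G(\hat m)\ge\gamma\theta_*\,s^0\cdot\hat m-\varepsilon.$$

Hence $f(\tilde m)\ge(1-\gamma)^2\theta_*g(\tau_*)-(4\theta_*+1)\varepsilon/\gamma$. Finally, $4\theta_*+1<4$. □

**Theorem 1** *Suppose Assumptions 1 and 2 hold. Let $\theta_*=1/2$ in case (a) and $\theta_*=e^{-1/e}$ in case (b). Then every solution $m$ of the convex program (5) with $\theta=\theta_*$ satisfies*

$$f(m)\ge\theta_*\bar\nu\ge\theta_*\nu^*.$$

*Proof* Take $\varepsilon=0$ in Lemma 6, let $\gamma\downarrow0$, and use Lemma 5. □

**Theorem 2** *Suppose Assumptions 1 and 2 hold. Let $\gamma,\beta\in(0,1)$ and $N\gamma^4\ge K\ln(N+1)+\ln(2/\beta)$. With probability at least $1-\beta$, every solution $\hat m$ of the linear program (6) with $\theta=\theta_*$ satisfies*

$$f((1-\gamma)\hat m)\ge\theta_*\bar\nu-30B\gamma.$$

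*Proof* Let $j(\xi)$ be the firm's product chosen at marginal cost, with $m_{j(\xi)}=0$ if none is chosen. Then $V_{\theta_*}(m)$ is the mean of

$$U(m)-U(0)+\theta_*m_{j(\xi)},$$

and (6) minimizes the sample mean of this function. The function takes values in $[-B,B]$ and is 2-Lipschitz in the maximum norm.

Take a grid of at most $(N+1)^K$ points such that every point of $\mathcal M$ is within $B/(2N)$ of it. By Hoeffding's inequality, the two means differ by at most $\sqrt2B\gamma^2$ on the grid, except with probability at most $2(N+1)^Ke^{-N\gamma^4}\le\beta$. On this event they differ on $\mathcal M$ by at most $\sqrt2B\gamma^2+2B/N\le3.5B\gamma^2$. Apply Lemma 6 with $\varepsilon=7B\gamma^2$, and use $\bar\nu\le g(\tau_*)\le B$. □

Given a bound $\Lambda\ge B/\nu^*$, a linear program with polynomially many variables and constraints in $K$, $\Lambda$ and $1/\varepsilon$ therefore earns $(\theta_*-\varepsilon)\nu^*$ with high probability. The sample size does not depend on $\ell$ or $J$.

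**Corollary 1** *Let the products be divided among several firms, each with a box of margins as above. Suppose Assumption 1 holds for every firm and Assumption 2 holds. Then there is a price vector at which every firm earns at least $\theta_*$ times its best-response profit.*

*Proof* Each firm's objective in (5) is convex in its own margins and jointly continuous in all margins. Its solution set is therefore nonempty and convex, and has a closed graph as a function of the rivals' margins. Kakutani's theorem gives a point at which every firm solves (5). Apply Theorem 1 to each firm. □

## 4 The Pricing Problem with a Lognormal Price Coefficient

Fix a rational $\sigma>0$. In this section

$$\eta\sim N(0,I_\ell)\quad\text{and}\quad\ln\alpha\sim N(0,\sigma^2)\quad\text{are independent.} \tag{10}$$

An instance consists of rational data $\delta_j,x_j,c_j,\bar m_j$ and the rivals' prices. Auxiliary notation is local to this section.

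We reduce from the independent set problem. Geometrically separated price levels come from Briest and Krysta [10], and the use of a graph product comes from Chalermsook, Laekhanukit and Nanongkai [13]. Those reductions choose the population of consumers. Here the population is fixed by (10). We use rivals to leave the firm a polyhedral set of types on which the mass concentrates near many separate values of $\alpha$.

### 4.1 Construction of the market

Let $\mathcal G$ be a graph with $n$ vertices and independence number $\operatorname{ind}(\mathcal G)$. Fix integers $q\ge1$ and $T\ge2$. The graph $\mathcal H$ has $T$ copies of each $q$-tuple of vertices of $\mathcal G$. Two vertices of $\mathcal H$ are adjacent if their tuples are adjacent in some coordinate. The firm has one product for each of these $K=Tn^q$ vertices.

Let $\Gamma(k)$ consist of $k$ and its neighbors in $\mathcal H$. Choose greedily a coloring $\chi$ with colors $1,\dots,L$ that is injective on every $\Gamma(k)$. Then $L\le K$, and $L\le\Delta_{\mathcal H}^2+1$, where $\Delta_{\mathcal H}$ is the maximum degree.

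*Parameters.* Put $d=\lceil\log_2K\rceil$ and $t=t_0Ld^2$, where the integer $t_0$ is fixed below. Take an integer $R$ with $e^{2\sigma^2t}\le R\le e^{2\sigma^2t}+2$, and put $t'=\ln R/(2\sigma^2)\ge t$. Let $z_i=(tL+i)(3L+1)$ for $0\le i\le L$. For $1\le i\le L$ define

$$\alpha_i=R^{z_i},\qquad r_i=R^i/\alpha_i,\qquad \ell_i=t(z_i^2-z_{i-1}^2)/L+3.$$

Finally set

$$\ell=\sum_i\ell_i,\qquad\kappa=2tz_0,\qquad\rho=\frac{(2d)^{-d}}{(d+1)!},\qquad\iota=\frac{8Ld^2}R.$$

The numbers $\ell$ and $z_L$ are bounded by fixed polynomials in $t$, while $R$ is exponential in $t$. Also $t'-t=O(1/R)$, $\kappa\ge6t^2L^2$ and $\ln(1/\rho)=O(d^2)=O(t/t_0)$. Hence we can fix $t_0$, depending only on $\sigma$, so that

$$(1+1/R)^\ell\le2,\qquad R^{(t'-t)(z_L+1)^2}\le2,\qquad 2^{-\kappa}\le R^{-4L^2},\qquad16L\iota\le\frac\rho{d+2}. \tag{11}$$

*The firm's products.* Split the scaled taste vector $y=\ell\eta$ into blocks $y^i=(y^i_0,\dots,y^i_{\ell_i-1})$, noting that $\ell_i>2d$. Assign distinct $d$-element sets $A_k\subset\{1,\dots,2d\}$ to the vertices, and put

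$$\lambda_k(y^i)=y^i_0-2d\sum_{a\in A_k}y^i_a.$$

Product $j$ has cost 0, price ceiling $B=3r_1$, and utility

$$u_j=\sum_{k\in\Gamma(j)}R^{\chi(k)}\lambda_k(y^{\chi(k)})-\alpha p_j. \tag{12}$$

*The rivals.* Let $\epsilon_1=0$ and $\epsilon_i=R^{-L}$ for $i\ge2$. For each coordinate $y^i_a$ there are three rivals, with utilities

$$-My^i_a,\qquad M(y^i_a-1),\qquad M(y^i_a-\epsilon_i)-\alpha M/\alpha_i.$$

Their prices are $0$, $0$ and $M/\alpha_i$. Put $h_i(\alpha)=\min\{1,\epsilon_i+\alpha/\alpha_i\}$. The best outside option then has utility $M\operatorname{dist}_\infty(y,C_\alpha)$, where

$$C_\alpha=\prod_{i=1}^L[0,h_i(\alpha)]^{\ell_i}.$$

To fix $M$, define

$$W_i=R^{-tz_i^2-L(\ell_{i+1}+\dots+\ell_L)},\qquad c_0=\frac{(2\pi\ell^2)^{-\ell/2}\ln R}{\sigma\sqrt{2\pi}},\qquad\mu_i=\frac{c_0W_i}{\kappa\ln R}.$$

The choice of $\ell_i$ gives $W_{i+1}/W_i=R^{3L}=r_i/r_{i+1}$. Hence

$$Q:=\mu_ir_i\,\rho/(d+2)$$

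does not depend on $i$. Put $X=3d^2LR^L$ and take an integer $M\ge\max\{2X,4\ell XB/Q\}$. Since $|\ln Q|$ is bounded by a fixed polynomial in $t$, we can take $M=2^{t^{O(1)}}$. The instance is then computable in time polynomial in $K$ and $t$.

The sets $\Gamma(j)$ are distinct because $T\ge2$. So the firm's characteristic vectors are distinct, nonzero and different from the rivals', and Assumption 1 holds.

### 4.2 Analysis of the market

On the event $y\in C_\alpha$ we use the coordinates $z=\log_R\alpha$ and $Y^i=y^i/h_i(\alpha)\in[0,1]^{\ell_i}$.

**Lemma 7** *In these coordinates, the law (10) restricted to $\{y\in C_\alpha\}$ has density at most*

$$2c_0\sum_{i=1}^LW_iR^{-\kappa|z-z_i|}. \tag{13}$$

*For $1\le i\le L$ and $z_i\le z\le z_i+1$, the density is at least $\frac14c_0W_iR^{-3\kappa(z-z_i)}$.*

*Proof* Put $W(z)=R^{-tz^2}\prod_ih_i(R^z)^{\ell_i}$. The density equals

$$c_0W(z)\,R^{-(t'-t)z^2}e^{-\|y\|_2^2/(2\ell^2)}.$$

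It is at most $c_0W(z)$. By (11) and $\|y\|_2^2\le\ell$, it is at least $c_0W(z)/4$ for $0\le z\le z_L+1$.

If $z_i\le z\le z_i+1$, then $h_k=1$ for $k\le i$ and $h_k\ge R^{-L}$ for $k>i$. Hence $W(z)\ge W_iR^{-t(z^2-z_i^2)}$. The lower bound follows from $t(z+z_i)\le3\kappa$.

For the upper bound we consider two cases, which together cover all real $z$.

Case 1: $z_i\le z\le z_{i+1}-L-1$ with $1\le i<L$, or $z\ge z_i$ with $i=L$. Here $h_k\le(1+1/R)R^{-L}$ for $k>i$. By (11),

$$W(z)\le2W_iR^{-t(z^2-z_i^2)}\le2W_iR^{-\kappa(z-z_i)}.$$

Case 2: $z_i-L-1\le z\le z_i$ with $i\ge2$, or $z\le z_i$ with $i=1$. The same bound on $h_k$ holds for $k>i$, and

$$h_i\le(1+1/R)\,R^{-(z_i-z)L/(L+1)}.$$

This is immediate for $i=1$. For $i\ge2$, the function $R^{-L}+R^{z-z_i}$ satisfies the bound at both endpoints and has a convex logarithm. Furthermore,

$$t(z_i^2-z^2)\le2tz_i(z_i-z),\qquad \frac{\ell_iL}{L+1}\ge2t(z_i+z_{i-1})\ge2tz_i+\kappa.$$

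Thus $W(z)\le2W_iR^{-\kappa(z_i-z)}$. □

Call a consumer with $y\in C_\alpha$ and $\alpha_i/2\le\alpha\le2\alpha_i$ a *level-$i$ consumer*. For her, $R^kh_k\le2R^{i-1}$ for every color $k\ne i$. Every form $\lambda_k$ has absolute value at most $2d^2$ on the unit cube. Therefore (12) gives

$$v_j=\begin{cases}r_i\big(\beta\lambda_k(Y^i)+e_j\big)&\text{if }\Gamma(j)\text{ contains a vertex }k\text{ of color }i,\\ r_ie_j&\text{otherwise,}\end{cases} \tag{14}$$

where $\beta=h_i\alpha_i/\alpha\in[1/2,2]$ and $|e_j|\le\iota$. For $Y^i$ uniform on the cube, the volume formula for a simplex gives

$$\mathbb P\{\lambda_k(Y^i)\ge a\}=\rho(1-a)^{d+1}\quad(0\le a\le1),\qquad\mathbb E[\lambda_k(Y^i)_+]=\frac\rho{d+2}. \tag{15}$$

**Lemma 8** $\nu^*\ge2^{-9}\,Q\,T\operatorname{ind}(\mathcal G)^q$.

*Proof* The graph $\mathcal H$ has an independent set $I$ of size $T\operatorname{ind}(\mathcal G)^q$. Set $p_k=r_{\chi(k)}/(8(d+1))$ for $k\in I$, and set all other prices to $B$.

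Fix $k\in I$ and let $i=\chi(k)$. Consider the consumers with $y\in C_\alpha$ such that

$$\alpha_i\le\alpha\le2\alpha_i,\qquad\lambda_k(Y^i)\ge\frac1{2(d+1)},\qquad Y^i_a\ge\frac1{2d}\quad\text{for all }a\in\{1,\dots,2d\}\setminus A_k.$$

The lower bound of Lemma 7 integrates to at least $\mu_i/16$ over this range of $z$. By (15) and Bernoulli's inequality, the conditions on $Y$ define a set of volume at least $\rho/4$. These consumers thus have mass at least $\mu_i\rho/64$.

By (14) and (11), each of them has

$$v_k-p_k\ge r_i\Big(\frac1{8(d+1)}-\iota\Big)>\iota r_i.$$

She also has $\lambda_{k'}(Y^i)\le0$ for all $k'\ne k$, so products outside $\Gamma(k)$ give her a surplus of at most $\iota r_i$. The other products in $\Gamma(k)$ cost $B\ge3r_i$ and give no positive surplus, and neither does any rival. She therefore buys $k$. Product $k$ earns at least $\mu_ir_i\rho/(512(d+1))\ge2^{-9}Q$. □

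**Lemma 9** *From any feasible price vector $p$ one can compute in polynomial time an independent set $I_0$ of $\mathcal G$ such that*

$$f(p)\le8Q\,\big(T|I_0|^q+qn+1\big).$$

*Proof* Let $\phi(k)$ be a cheapest product in $\Gamma(k)$. Call $k$ *active* if

$$\iota r_{\chi(k)}<p_{\phi(k)}\le3r_{\chi(k)},$$

and let $\mathcal A$ be the set of active vertices. We first show that

$$f(p)\le Q(8|\mathcal A|+3). \tag{16}$$

By (12), $u_j\le X\|y\|_\infty$. A buyer at distance $a$ from $C_\alpha$ therefore satisfies $Ma\le X(1+a)$, so $a\le2X/M$. Given $\alpha$, each coordinate of $y$ has density at most 1. Hence buyers outside $C_\alpha$ have mass at most $4\ell X/M$ and pay at most $Q$ in total.

For the remaining consumers we integrate the payment against each term of (13). The $i$th term has total mass $4\mu_i$, of which $4\mu_i2^{-\kappa}$ lies outside level $i$. By (11), these outer parts contribute at most

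$$\sum_i4\mu_i2^{-\kappa}B\le12L\mu_1r_1R^{3L^2-4L^2}\le Q.$$

Now suppose that a level-$i$ consumer buys $j$. If $\Gamma(j)$ has no vertex of color $i$, she pays at most $v_j\le\iota r_i$. Otherwise let $k$ be that vertex. By (14), and because she weakly prefers $j$ to $\phi(k)$,

$$p_{\phi(k)}\le p_j\le r_i\big(2\lambda_k(Y^i)_++\iota\big)\le3r_i,\qquad p_j\le p_{\phi(k)}+2\iota r_i.$$

If $k$ is inactive, it follows that $p_j\le3\iota r_i$. In every case she pays at most

$$r_i\Big(3\iota+2\sum_{k\in\mathcal A,\ \chi(k)=i}\lambda_k(Y^i)_+\Big).$$

By (15) and (11), these parts contribute at most $Q+8Q|\mathcal A|$. This proves (16).

Next, no two distinct active vertices $k,k'$ satisfy both

$$\phi(k)\in\Gamma(k')\quad\text{and}\quad\phi(k')\in\Gamma(k). \tag{17}$$

Indeed, (17) implies $p_{\phi(k)}=p_{\phi(k')}$. The intervals $(\iota r_i,3r_i]$ are disjoint, so $k$ and $k'$ would have the same color. Both lie in $\Gamma(\phi(k))$, which contradicts the choice of $\chi$.

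It follows that $I=\{k\in\mathcal A:\phi(k)=k\}$ is independent in $\mathcal H$. Each of its $q$ coordinate projections is independent in $\mathcal G$. If $I_0$ is the largest, then $|I|\le T|I_0|^q$.

For $k\in\mathcal A\setminus I$, choose a coordinate in which $k$ and $\phi(k)$ are adjacent. Label $k$ by that coordinate and its own entry there. Two vertices with the same label would satisfy (17). Hence $|\mathcal A\setminus I|\le qn$, and (16) gives the result. □

### 4.3 Hardness of approximation

We use two known results on maximum independent set. For every $\varepsilon>0$, it is NP-hard to approximate within $n^{1-\varepsilon}$ [23]. There is also an $\varepsilon_0>0$ such that, for all sufficiently large $\Delta$, it is NP-hard to approximate within $\Delta^{\varepsilon_0}$ in graphs of maximum degree $\Delta$ [2].

**Theorem 3** *Fix a rational $\sigma>0$. Consider problem (3) with the distribution (10), where $K$, $J$ and $\ell$ are part of the input. The following statements hold even for instances with zero costs that satisfy Assumption 1.*

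*(i) For every $\varepsilon\in(0,1)$, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds feasible prices with profit at least $K^{-1+\varepsilon}\nu^*$.*

*(ii) Fix $\gamma\in(0,1)$. Suppose a randomized algorithm, given a bound $\Lambda\ge B/\nu^*$, runs in time polynomial in the input length and in $\Lambda$, and finds feasible prices with profit at least $\gamma\nu^*$ with probability at least $2/3$. Then every problem in NP has a bounded-error randomized algorithm with running time $2^{(\log n)^{O(1)}}$.*

*Proof* By Lemmas 8 and 9, prices with profit at least $\gamma\nu^*$ yield an independent set $I_0$ with

$$T|I_0|^q+qn+1\ge2^{-12}\gamma\,T\operatorname{ind}(\mathcal G)^q. \tag{18}$$

(i) Take $T=2$, $q=\lceil4/\varepsilon\rceil$ and $\gamma=K^{-1+\varepsilon}$. The instance has size polynomial in $n$. If $\operatorname{ind}(\mathcal G)\ge n^{1-\varepsilon/4}$, the right side of (18) is at least $2^{-12}n^{3q\varepsilon/4}$. Since $q\varepsilon\ge4$, this forces $|I_0|\ge n^{\varepsilon/4}$ for large $n$. The larger of $I_0$ and a single vertex is therefore always an $n^{1-\varepsilon/4}$-approximation for large $n$. By [23], $\mathrm P=\mathrm{NP}$.

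(ii) Choose a sufficiently large $\Delta$ with $\Delta^{\varepsilon_0}>2^{13}/\gamma$, and let $\mathcal G$ have maximum degree at most $\Delta$. Take $q=1$ and $T=\lceil2^{14}(\Delta+1)/\gamma\rceil$. Since $\operatorname{ind}(\mathcal G)\ge n/(\Delta+1)$, the term $n+1$ is at most half of the right side of (18). Hence

$$|I_0|\ge2^{-13}\gamma\operatorname{ind}(\mathcal G).$$

Here $L\le(T\Delta)^2+1$ is bounded, so $t=O(\log^2n)$. By Lemma 8, $B/\nu^*\le2^9B/Q\le2^{t^{O(1)}}$. The algorithm thus runs in time $2^{(\log n)^{O(1)}}$, and [2] gives the conclusion. □

**Remark 1** Part (ii) rules out, under the stated complexity hypothesis, the kind of algorithm that Theorem 2 supplies for a log-concave price coefficient.

The hard instances rely on a small and very price-sensitive part of the population, and this is unavoidable. The lognormal density is log-concave on $(0,e^{1-\sigma^2}]$. Applying Theorem 1 to the law conditioned on this interval gives prices with profit at least

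$$\tfrac12\big(\nu^*-B\,\mathbb P\{\alpha>e^{1-\sigma^2}\}\big).$$

## 5 Examples

The examples have no rivals and sufficiently large price ceilings.

**Example 1 (The constants are sharp for share scaling)** Let $K=2$ and $c=0$. Let $Z$ be uniform on $[0,1]$ and let $\epsilon>0$ be small.

For case (a), take $\alpha$ uniform on $(0,1)$ and independent of $Z$. Put $\eta=\alpha-\epsilon Z$, $v_1=\eta/\alpha$, $v_2=1/\alpha$ and $b=1$. Then $(\eta,\alpha)$ is uniform on a parallelogram.

For case (b), take an independent standard exponential variable $E$. Put $b=1-1/e$, $v_1=b-\epsilon Z$ and $v_2=b+E$.

In both cases $v_1<b<v_2$ almost surely and $\mathbb P\{v_2\ge b+\tau\}=\vartheta(\tau)$. So $s^0=(0,1)$, and for every $\theta$ a solution of (5) sells only product 2. Its profit is at most

$$\max_{\tau\ge0}\,(b+\tau)\vartheta(\tau)=(b+\tau_*)\theta_*.$$

As $\epsilon\downarrow0$, the profit of the prices $(b-\sqrt\epsilon,\,b+\tau)$ tends to $b+\tau\vartheta(\tau)$. The supremum of this expression over $\tau$ is $b+\tau_*$. Thus the constant $\theta_*$ in Theorem 1 cannot be improved, even if $\theta$ is tuned to the instance and lotteries are excluded.

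**Example 2 (Profit is not quasiconcave)** Let $\alpha=1$ and $c=0$, and let $v_1,v_2$ be independent and uniform on $[4,5]$. A common price $4+a$ with $0\le a\le1$ earns

$$(4+a)(1-a^2)\le4+a-4a^2\le4+1/16.$$

The prices $(4,13/3)$ and $(13/3,4)$ each earn $4+2/27$. This exceeds the profit at their midpoint.

**Example 3 (A common margin has no constant guarantee)** Let $\alpha=1$, let the $\eta_j$ be independent standard exponentials, and put $v_j=4^j\eta_j$ and $c_j=4^j\ln4^j$. With margins $m_j=4^j$, product $j$ sells whenever $w_j>4^j$ and all other $w_k$ are negative. The total profit is therefore at least $2K/(3e)$. A common margin $a>0$ earns at most

$$\sum_ja4^{-j}e^{-a4^{-j}}\le\sum_j\min\{a4^{-j},4^j/a\}\le8/3.$$

## 6 Conclusion

We have studied which fraction of the globally optimal profit can be secured under the linear pure characteristics model. For jointly log-concave tastes and price coefficient, and in the absence of ties, one share inversion earns half of the optimum. With a common price coefficient it earns the fraction $e^{-1/e}$. The SAA of this inversion is a linear program and needs no regularization. For Gaussian tastes with a lognormal price coefficient, no constant fraction can be guaranteed in polynomial time unless $\mathrm P=\mathrm{NP}$.

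Two questions remain open. Our constants are sharp for share scaling, but another efficient method may do better under log-concavity. Our hard instances use a growing number of characteristics, and we have not determined the approximability of the lognormal model when that number is fixed.
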